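\documentclass[twoside]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\Ent}{\mathrm{Ent}}

\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\title{\LARGE \bf When Is Worst-Case State Estimation over Networks\\ a Zero-Error Communication Problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one sensor and one memoryless channel, the possibility of estimating an unstable linear plant with bounded error is decided, up to a boundary case, by comparing its topological entropy with the zero-error capacity. This paper determines which multi-sensor plants obey a law of this kind over networks. The plants are jointly observable, with bounded noise and strictly unstable modes. The networks are stationary and memoryless, may be clocked more slowly than the plant, and are otherwise arbitrary. It is proved that a plant is equivalent over all such networks to a collection of independent bit streams, each shared by some of the sensors, if and only if the observable subspaces generate a distributive lattice. This yields a tight criterion for all such plants with two sensors or with distinct eigenvalues. Without distributivity, entropies do not suffice. For every integer polynomial, a finite multiple-access channel is constructed over which a two-dimensional plant can be estimated exactly when its nonzero sensor gains form a root of the polynomial. It is also shown that four sensors, no two of which share a mode, can convey the state over separate channels whose zero-error capacities total an arbitrarily small fraction of the plant's entropy. Both constructions require sufficient plant growth per channel use.
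\end{abstract}

\section{INTRODUCTION}

Two questions lie behind this paper. The first is whether worst-case estimation over a network can be reduced to communication over that network.

For one sensor and one channel it can. Nair \cite{nair} showed that bounded estimation errors for a linear time-invariant (LTI) plant require $H\leq C_0$ and are attainable if $H<C_0$. Here $H$ is the sum of the log-magnitudes of the unstable eigenvalues, and $C_0$ is the zero-error capacity \cite{shannon} of the channel. Matveev and Savkin \cite{ms07} had found the same threshold in a probabilistic model. In effect, the plant may be replaced by a stream of $H$ bits per sample, and the design of the channel code needs no other knowledge of it.

In a networked system, however, several sensors typically view overlapping parts of one coupled plant. Their signals may interfere, pass through relays or be aided by noisy feedback. The natural guess is that the plant may still be replaced by bit streams, one for each group of sensors, with the rate of each stream equal to the entropy of the modes seen by precisely that group.

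The second question is what sensors need in order to cooperate. A code for a shared message assumes that its senders hold exactly the same message. In the nonstochastic theory of \cite{nair}, what two agents can agree on with certainty is measured by their {\em maximin information}. This is zero for any two sensors with unrelated measurement noises, even if they watch the same mode for a long time. It is therefore unclear whether such sensors can use shared-message codes at all. It is equally unclear whether sensors with no mode in common can gain from their linear dependence.

The paper makes four contributions, in the setting of section \ref{modelsec}: a jointly observable plant with strictly unstable modes and bounded noise, and a stationary memoryless network used once every $\kappa$ samples. In section \ref{sepsec}, the guess above is proved for every network, up to the boundary of the capacity region, provided the observable subspaces of the sensors generate a distributive lattice (Theorem \ref{septhm}). It is then shown that for any other plant, no choice of bit rates is correct for all networks and all $\kappa$ (Theorem \ref{onlythm}). Section \ref{nonsec} examines such plants when their growth per network use is large. Whether they can be estimated may hinge on an arbitrary polynomial equation in the sensor gains, with every entropy held fixed (Theorem \ref{algthm}). Finally, even over separate point-to-point channels, sensors that share no modes can exceed the sum of the zero-error capacities by any factor (Theorem \ref{supthm}).

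\section{Plants and Networks}
\label{modelsec}

Logarithms are to base 2, $\|\cdot\|$ is the maximum norm, and $[a:b]$ is an interval of integers. There are $m$ sensors, and $J,J'$ always denote nonempty subsets of $[1:m]$.

\subsection{Uncertain Networks}

\begin{dfn}[Network]
A {\em stationary memoryless uncertain network} consists of
\begin{enumerate}
\item a finite set of nodes that includes the sensors $1,\ldots,m$, and a nonempty set of nodes called {\em estimators};
\item an input and an output alphabet for each node;
\item a map $\mathbf T$ that assigns to each tuple of inputs a nonempty set of tuples of outputs;
\item an integer {\em period} $\kappa\geq 1$.
\end{enumerate}
The network is used at times $0,\kappa,2\kappa,\ldots$. When the inputs are $s$, any outputs in $\mathbf T(s)$ may occur, whatever has happened before. \hfill$\diamondsuit$
\end{dfn}

{\bf Remarks:} The alphabets may be infinite, and a sensor may also be an estimator. Relaying, interference, broadcasting and feedback are all covered. In a {\em multiple-access channel}, only the sensors have inputs, and only a separate estimator has an output.

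\begin{dfn}[Zero-Error Capacity Region]
For each $J$, let a message from a finite set $\mathbf M_J$ be given to all sensors in $J$. A {\em code of length $\nu$} specifies the input of each node at each of $\nu$ uses, as a function of that node's messages and earlier outputs. It is {\em zero-error} if every estimator can always determine all the messages from its own messages and outputs. A nonnegative vector $r=(r_J)$ is {\em achievable} if some zero-error code has $|\mathbf M_J|\geq 2^{\kappa\nu r_J}$ for all $J$. The closure of the set of achievable vectors is denoted by $\mcC_0$. \hfill$\diamondsuit$
\end{dfn}

Rates are thus measured in bits per plant sample.

\subsection{Multi-Sensor Plants}

Consider the plant
\begin{align}
X(t+1)&=AX(t)+V(t)\in\RR^n,\label{dyn}\\
Y_i(t)&=G_iX(t)+W_i(t),\quad i\in[1:m],\ t\geq 0.\label{meas}
\end{align}
The {\em observable subspace} $U_i\subseteq\RR^{1\times n}$ of sensor $i$ is the span of the rows of $G_i,G_iA,\ldots,G_iA^{n-1}$. The following conditions are in force throughout:
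\begin{description}
\item[A1:] Every eigenvalue of $A$ has magnitude greater than 1.
\item[A2:] The plant is jointly observable: $\sum_iU_i=\RR^{1\times n}$.
\item[A3:] The variables $X(0)$, $V(t)$ and $W_i(t)$ can take any combination of values of norm at most 1.
\end{description}

At a use at time $t$, each node chooses its input as a function of its measurements up to time $t$, if it has any, and its outputs from earlier uses. At every time $t$, each estimator forms $\hat X(t)$ from the same kind of data. A {\em realization} is a choice of initial state, noises and permitted network outputs.

\begin{dfn}[Estimability]
The plant is {\em estimable} over a network if these functions can be chosen so that, at every estimator, $\|X(t)-\hat X(t)\|$ is bounded over all $t$ and all realizations. \hfill$\diamondsuit$
\end{dfn}

{\bf Remarks:} By scaling, estimability is unchanged if the bounds in A3 are replaced by other positive bounds. Strictly stable modes may be added without effect, since they can be set to zero in converse arguments and treated as measurement noise otherwise. Modes on the unit circle are not treated.

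The maximin information of two variables is the logarithm of the number of components of their joint range, where points that agree in one variable are linked \cite{nair}. For two sensor records $Y_i(0:t)$ and $Y_j(0:t)$, the joint range is a union of products of balls, one product for each state trajectory. Each product is connected in this sense, nearby products overlap, and the trajectories form a convex set. Hence the maximin information is zero.

\subsection{The Sensor Lattice}

A subspace $U\subseteq\RR^{1\times n}$ is {\em invariant} if $UA\subseteq U$. Its {\em entropy} $H(U)$ is the log-magnitude of the determinant of $u\mapsto uA$ on $U$, with $H(\{0\})=0$. Write $H:=\log|\det A|$. By A1, $H(\cdot)$ is strictly increasing under inclusion. As $A$ acts in the same way on $(U+U')/U$ and on $U'/(U\cap U')$,
\begin{equation}
H(U+U')+H(U\cap U')=H(U)+H(U').
\label{modular}
\end{equation}

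\begin{dfn}[Sensor Lattice and Entropy Vector]
The {\em sensor lattice} $\mcL$ is the smallest family of subspaces that contains $U_1,\ldots,U_m$ and is closed under sums and intersections. It is {\em distributive} if $U\cap(U'+U'')=(U\cap U')+(U\cap U'')$ for all its members. Put
\[
U_J:=\bigcap_{i\in J}U_i,\qquad U_J^+:=\sum_{J'\supsetneq J}U_{J'}.
\]
The {\em entropy vector} $h$ has entries $h_J:=H(U_J)-H(U_J^+)$. \hfill$\diamondsuit$
\end{dfn}

Choose a complement $E_J$ of $U_J^+$ in $U_J$. The next lemma combines a standard fact about subspace lattices with a numerical test.

\begin{lem}[Adapted Coordinates]
\label{latlem}
The following are equivalent: (a) $\mcL$ is distributive; (b) $\RR^{1\times n}$ is the direct sum of the $E_J$; (c) $\sum_Jh_J=H$.

When they hold, let $Z_J$ be the vector obtained by applying a basis of $E_J$ to $X$. Then $U_i=\bigoplus_{J\ni i}E_J$ and
\begin{equation}
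Z_J(t+1)=A_JZ_J(t)+\sum_{J'\supsetneq J}A_{JJ'}Z_{J'}(t)+V_J(t),
\label{tri}
\end{equation}
where $V_J$ is a linear function of $V$ and $\log|\det A_J|=h_J$.
\end{lem}

{\em Proof:} See appendix \ref{latpf}. $\Box$

{\bf Example:} The sensor lattice is distributive whenever $m\leq 2$. It is also distributive for any sensors if $A$ has distinct eigenvalues, or more generally one Jordan block per eigenvalue. In that case the invariant subspaces correspond to the monic divisors of the minimal polynomial \cite{bf}.

{\bf Example:} Let $A=\mathrm{diag}(\lambda,\lambda)$, and let three sensors measure $x_1$, $x_2$ and $x_1-x_2$. This describes two identical agents with absolute and relative position sensors. Here $\sum_Jh_J=3\log|\lambda|>H$, so $\mcL$ is not distributive.

\section{Separation of Estimation and Communication}
\label{sepsec}

\subsection{Prior Work}

The single-channel criterion of \cite{ms07,nair} was extended to finite-state channels in \cite{saberi}. The closest earlier result is that of Zafzouf, Nair and Farokhi \cite{zafzouf}. They obtained a tight condition, in terms of a zero-error capacity region, for separate plants connected to the encoders of a multiple-access channel. Coupled plants with several sensors were treated in \cite{ms05,msbook} for separate rate-limited links, under a decomposability assumption on the unobservable subspaces. Sensors need not agree on a message in that setting.

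In Shannon theory, independent messages shared by groups of senders go back to \cite{sw,han}, and separation theorems for independent sources in networks are given in \cite{tian}. Separation can fail for correlated sources \cite{ces}, and linear relations among three sources can be exploited by structured codes \cite{heidari}. The results below locate the exact boundary between these two situations for LTI plants.

\subsection{Plants with Distributive Lattices}

\begin{thm}[Separation]
\label{septhm}
Suppose the plant (\ref{dyn})--(\ref{meas}) satisfies A1--A3 and has a distributive sensor lattice. Let any stationary memoryless uncertain network be given.

If the plant is estimable over the network, then $h\in\mcC_0$. Conversely, if $(1+\eps)h\in\mcC_0$ for some $\eps>0$, then the plant is estimable.
\end{thm}

{\bf Example:} Two sensors measure a scalar plant with pole $\lambda>1$. Each feeds a symbol from $[1:N]$ to a channel with $\kappa=1$. The channel outputs that symbol if the two agree, and an arbitrary symbol otherwise. Neither sensor can send even one private bit, and their maximin information is zero. Nevertheless, the plant is estimable for every $\lambda<N$.

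\subsubsection{Proof of Necessity}

Work in the coordinates of Lemma \ref{latlem}, with all noises zero. Choose $l>0$ so that every initial state with $\|Z_J(0)\|\leq l$ for all $J$ is admissible. Let $D$ exceed twice the bound on the estimation errors in these coordinates.

Fix $\nu$ and put $\tau=\kappa\nu$. Let $\mathbf M_J$ be a maximal subset of the $l$-ball whose distinct points satisfy $\|A_J^\tau(z-z')\|\geq D$. The $D$-balls centred on $A_J^\tau\mathbf M_J$ cover the image of the $l$-ball. Comparing volumes,
\begin{equation}
|\mathbf M_J|\geq(l/D)^{\dim E_J}\,2^{\tau h_J}.
\label{count}
\end{equation}
If $E_J=\{0\}$, then $\mathbf M_J$ is a singleton.

Regard $Z_J(0)\in\mathbf M_J$ as the message of group $J$. The measurements of sensor $i$ depend only on the messages with $J\ni i$. The first $\nu$ uses of the estimation scheme therefore form a code.

Take two different message tuples, and let $J$ be maximal under inclusion among the groups where they differ. By (\ref{tri}), the two trajectories agree at all times in each $Z_{J'}$ with $J'\supsetneq J$. They thus differ by at least $D$ in $Z_J(\tau)$, and no estimator can hold the same data for both at time $\tau$. So the code is zero-error. Letting $\nu\to\infty$ in (\ref{count}) gives $h\in\mcC_0$.

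\subsubsection{Proof of Sufficiency}

The sensors cannot avoid disagreeing when a state coordinate is near a quantizer threshold. The remedy is to spread each quantized value over $L$ uses of the network code, with staggered thresholds. Disagreement then spoils at most $n$ of these uses, however large $L$ is. This is in the spirit of robust Gray codes \cite{lolck}, and of Dueck's use of nearly common sources \cite{dueck}. The following labelling is needed.

\begin{lem}[Tolerant Labelling]
\label{lablem}
Let $L>e\geq 0$ and $M,P\geq 1$ be integers with $32\cdot 8^LP\leq M^{L-e}$. There are maps $c_0,\ldots,c_{L-1}:\ZZ_P\to[1:M]$ with the following property. If
\[
\{c_\ell(b),c_\ell(b+1)\}\cap\{c_\ell(b'),c_\ell(b'+1)\}\neq\emptyset
\]
for at least $L-e$ indices $\ell$, then $b-b'\in\{0,\pm1\}$ in $\ZZ_P$.
\end{lem}

{\em Proof:} See appendix \ref{labpf}. $\Box$

{\em Coordinates.} List the groups $J$ by decreasing size, and put each $A_J$ in lower real Schur form. This gives scalar coordinates $z_1,\ldots,z_n$ with block lower triangular dynamics, in which the eigenvalues of each diagonal block have a common magnitude. Let $\lambda_k>1$ be the magnitude belonging to $z_k$, and let $J(k)$ be its group. Then
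\begin{equation}
\sum_{k:J(k)=J}\log\lambda_k=h_J.
\label{split}
\end{equation}
By observability on $U_i$, there is a constant $\sigma$ such that every sensor in $J(k)$ can estimate $z_k(t)$ to within $\sigma$ at all times. Take $\sigma$ large enough that also $|z_k(0)|\leq\sigma$.

{\em Parameters.} Fix $L$ so that $(1+\eps/2)(1-2n/L)>1+\eps/4$. By hypothesis, $(1+\eps/2)h$ is achievable. Repeating a code that achieves it gives zero-error codes lasting $\theta$ plant samples, for arbitrarily large $\theta$. By (\ref{split}), such a code can carry, for each $k$, one symbol known to the group $J(k)$ from an alphabet of size
\[
M_k:=\lfloor\lambda_k^{(1+\eps/2)\theta}\rfloor.
\]
Put $\tau=L\theta$ and $P_k=\lfloor M_k^{L-2n}/(32\cdot 8^L)\rfloor$. For large $\theta$,
\begin{equation}
P_k\geq\lambda_k^{(1+\eps/4)\tau}.
\label{Pk}
\end{equation}
Let $c_{k,\ell}$ be the maps of Lemma \ref{lablem} for $M_k$, $P_k$ and $e=2n$. For real $z$, define
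\[
g_{k,\ell}(z):=c_{k,\ell}\left(\left\lfloor\frac{z+3\sigma\ell}{3\sigma L}\right\rfloor\bmod P_k\right).
\]

{\em Coding.} During the $j$th epoch $[j\tau:(j+1)\tau-1]$, the network code is run $L$ times. In run $\ell\in[0:L-1]$, each sensor in $J(k)$ takes its $k$th symbol to be $g_{k,\ell}(\hat z)$, where $\hat z$ is its own estimate of $z_k(j\tau)$.

The function $g_{k,\ell}$ can jump only on the set $3\sigma(L\ZZ-\ell)$. These sets partition $3\sigma\ZZ$, and an interval of length $2\sigma$ contains at most one point of $3\sigma\ZZ$. So for each $k$, there is at most one run in which some sensor's symbol differs from the ideal symbol $g_{k,\ell}(z_k(j\tau))$. In all but at most $n$ runs, every sensor thus uses the ideal symbols. As the network is memoryless, every estimator decodes these runs correctly, whatever happens in the others.

{\em Decoding.} Consider two realizations that give an estimator the same data up to the end of epoch $j$. Let $\Delta=z-z'$ be their difference. Their ideal symbols in epoch $j$ agree in at least $L-2n$ runs. With $b=\lfloor z/(3\sigma L)\rfloor$, the symbol $g_{k,\ell}(z)$ is either $c_{k,\ell}(b)$ or $c_{k,\ell}(b+1)$. Lemma \ref{lablem} therefore gives
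\begin{equation}
\mathrm{dist}\big(\Delta_k(j\tau),\,3\sigma LP_k\ZZ\big)\leq K:=6\sigma L.
\label{near}
\end{equation}

It is now shown that $\|\Delta(j\tau)\|\leq K$ if $\theta$ is large enough. This holds for $j=0$. Proceed by induction on $j$ and, for fixed $j$, on the diagonal blocks.

The blocks preceding a given block form a closed subsystem with bounded noise. By induction, their differences at time $j\tau$ are at most $K$. By A1 this subsystem is stable in reverse time. Hence these differences are bounded throughout $[0:j\tau]$ by a constant independent of $j$ and $\tau$.

The difference in the given block is therefore driven by a bounded input, starting from a value of norm at most $K$ at time $(j-1)\tau$. Each of its coordinates satisfies
\[
|\Delta_k(j\tau)|\leq C\lambda_k^{(1+\eps/8)\tau},
\]
with $C$ independent of $j$ and $\tau$. By (\ref{Pk}), this is less than $3\sigma LP_k-K$ once $\theta$ is large. Then (\ref{near}) forces $|\Delta_k(j\tau)|\leq K$, which completes the induction.

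At time $(j+1)\tau$, the estimator picks any realization consistent with its data from epochs $0,\ldots,j$. This gives $z(j\tau)$ to within $K$. Propagating that value through the noiseless dynamics for at most $2\tau$ steps yields bounded errors. Before time $\tau$, the estimate 0 is used. $\Box$

\subsection{Distributivity Cannot Be Relaxed}

It might be hoped that other plants behave in the same way, with $h$ replaced by a better choice of rates.

\begin{dfn}[Separability]
A plant is {\em separable} if there is a nonnegative vector $r=(r_J)$ such that, for every network of every period,
\begin{description}
\item[S1:] estimability implies $r\in\mcC_0$;
\item[S2:] $(1+\eps)r\in\mcC_0$ for some $\eps>0$ implies estimability.
\end{description}
\hfill$\diamondsuit$
\end{dfn}

\begin{thm}[Characterization of Separable Plants]
\label{onlythm}
A plant satisfying A1--A3 is separable if and only if its sensor lattice is distributive. In that case, $r=h$.
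\end{thm}

The proof tests the plant on two kinds of network, both with finite alphabets. One is the {\em agreement channel} with sizes $(N_J)$. This is a multiple-access channel in which sensor $i$ inputs a symbol from $[1:N_J]$ for each $J\ni i$. For each $J$, the estimator receives that symbol if all sensors in $J$ agree on it, and an erasure otherwise.

\begin{lem}
\label{agrlem}
Suppose a plant is estimable over the agreement channel with period $\kappa$. Then every invariant subspace $F$ satisfies
\[
\kappa\big(H-H(F)\big)\leq\sum_{J:U_J\not\subseteq F}\log N_J+m2^m.
\]
\end{lem}

{\em Proof:} See appendix \ref{agrpf}. $\Box$

{\em Proof of Theorem \ref{onlythm}:} One direction is Theorem \ref{septhm}. For the other, let $r$ satisfy S1 and S2. For invariant $F$, define
\[
\psi(F):=\{J:r_J>0,\ U_J\subseteq F\},\quad r(F):=\sum_{J\in\psi(F)}r_J,
\]
and put $R=\sum_Jr_J$.

Over the agreement channel with $N_J=\lceil 2^{\kappa(1+\eps)r_J}\rceil$, the vector $(1+\eps)r$ is achievable. By S2, Lemma \ref{agrlem} applies. Letting $\kappa\to\infty$ and $\eps\to0$ yields
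\begin{equation}
H-H(F)\leq R-r(F).
\label{lower}
\end{equation}

Next fix $i\in[0:m]$, with $U_0:=\{0\}$. Consider a network of errorless links with a relay and a separate estimator. Every sensor has a link of rate greater than $H$ to the relay. If $i\neq0$, sensor $i$ has another such link to the estimator. The link from the relay to the estimator has $\lceil 2^{\kappa(H-H(U_i)+\eps)}\rceil$ symbols.

The plant is estimable over this network. To see this, apply Theorem \ref{septhm} to the subsystem observed by each sensor. The relay can then estimate all of $X(t)$ with bounded error, and the estimator can do so for the coordinates in $U_i$. These estimates act as noisy measurements for a two-sensor plant, whose sensors are the relay and the estimator. In that plant, the only stream not already held by the estimator has entropy $H-H(U_i)$. So Theorem \ref{septhm} applies again.

In a zero-error code for this network, fix the messages known to sensor $i$. The remaining messages must be determined by the symbols on the relay's outgoing link. By S1, with $\kappa\to\infty$ and $\eps\to0$,
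\begin{equation}
\sum_{J\not\ni i}r_J\leq H-H(U_i).
\label{upper}
\end{equation}

Taking $i=0$ in (\ref{upper}) and $F=\{0\}$ in (\ref{lower}) shows that $R=H$. Hence $r(F)\leq H(F)$ for every invariant $F$. Call $F$ {\em tight} if equality holds. By (\ref{upper}),
\begin{equation}
H(U_i)\leq\sum_{J\ni i}r_J\leq r(U_i)\leq H(U_i),
\label{tight}
\end{equation}
so each $U_i$ is tight.

In general, $\psi(F\cap F')=\psi(F)\cap\psi(F')$ and $\psi(F+F')\supseteq\psi(F)\cup\psi(F')$. If $F$ and $F'$ are tight, it follows that
\begin{align*}
H(F)+H(F')&\leq r(F\cap F')+r(F+F')\\
&\leq H(F\cap F')+H(F+F').
\end{align*}
By (\ref{modular}), both inequalities are equalities. Thus $F\cap F'$ and $F+F'$ are tight, and $\psi(F+F')=\psi(F)\cup\psi(F')$.

Every member of $\mcL$ is therefore tight, and $\psi$ is a homomorphism from $\mcL$ to a lattice of sets. It is injective: if $\psi(F)=\psi(F')$, then $H(F\cap F')=H(F+F')$, which forces $F=F'$. Hence $\mcL$ is distributive.

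Finally, (\ref{tight}) shows that if $r_J>0$, then $U_J\subseteq U_i$ exactly when $i\in J$. So $H(U_J)=\sum_{J'\supseteq J}r_{J'}$ for all $J$. By (\ref{tri}), $h$ satisfies the same triangular system of equations, and thus $r=h$. $\Box$

\subsection{Discussion}

Theorem \ref{septhm} reduces to the criterion of \cite{nair} for one sensor and one channel. Like that criterion, it leaves open the boundary case and the task of evaluating $\mcC_0$. It shows that nothing else about the plant matters, and that any zero-error network code can be used as a black box. By Theorem \ref{onlythm} and Lemma \ref{latlem}, the single equation $\sum_Jh_J=H$ decides whether such a reduction exists.

\section{Plants with Nondistributive Lattices}
\label{nonsec}

Theorem \ref{onlythm} leaves two possibilities open. Estimability might still be determined by the entropies of the members of $\mcL$ in some more elaborate way. Alternatively, the failure of separation might be confined to channels with interference. Both are now ruled out.

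Throughout this section, $A=\mathrm{diag}(\lambda,\lambda)$ with $\lambda>1$, and sensors 1 and 2 measure $x_1$ and $x_2$ respectively. The network is a multiple-access channel, and $\Lambda:=\lambda^\kappa$ is the growth per use. Both constructions rely on modulo quantization.

\begin{lem}
\label{modlem}
Let $N\geq6\Lambda$ be an integer, and let $\rho\geq3\sum_{s=0}^{\kappa-1}\lambda^s$. Suppose the coders are such that, at each use, the channel output determines the current values of $\lfloor Y_1/\rho\rfloor$ and $\lfloor Y_2/\rho\rfloor$ modulo $N$. Then the plant is estimable.
\end{lem}

{\em Proof:} Take two realizations with the same outputs so far. At each use, each coordinate of their state difference is within $\rho+2\leq2\rho$ of $\rho N\ZZ$. Initially it is at most $2\rho$ in magnitude. If this bound holds at one use, then at the next the magnitude is at most $2\rho\Lambda+\rho<\rho N-2\rho$, so the bound holds again. The state is thus known to within $2\rho$ at each use, and can be propagated between uses. $\Box$

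\subsection{Estimability Can Encode Any Polynomial Equation}

For $\alpha\in(\RR\setminus\{0\})^k$, let $\Sigma(\alpha)$ be the plant whose $k+3$ sensors measure
\[
x_1,\quad x_2,\quad x_1+x_2,\quad x_1+\alpha_1x_2,\ \ldots,\ x_1+\alpha_kx_2.
\]
If the $\alpha_j$ are distinct and different from 1, its sensor lattice consists of $\{0\}$, the plane, and $k+3$ lines of entropy $\log\lambda$. Neither the lattice structure nor any of its entropies then depends on $\alpha$.

\begin{thm}[Algebraic Conditions]
\label{algthm}
For every $\pi\in\ZZ[t_1,\ldots,t_k]$ there is a constant $K_\pi$, computable from $\pi$, with the following property. If $\lambda^\kappa>K_\pi$, there is a deterministic multiple-access channel, with finite alphabets and period $\kappa$, such that for all $\alpha\in(\RR\setminus\{0\})^k$,
\[
\Sigma(\alpha)\mbox{ is estimable}\iff\pi(\alpha)=0.
\]
\end{thm}

{\bf Remarks:} The coders and the estimator may depend on $\alpha$. For instance, there is a channel over which the four-sensor plant is estimable for $\alpha=\pm\sqrt2$ and for no other nonzero gain.

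Arithmetic effects are known elsewhere in information theory. They occur in interference channels, where sumset inequalities also supply the converse \cite{etkin}, in scalar linear network coding \cite{dfz}, and in distributed computation over finite fields \cite{sun}. Here there is a single receiver, it wants the entire state, and the codes are unrestricted.

The channel is defined as follows. Let $d\geq1$ bound the degree of $\pi$. Let $\mcM$ be the set of monomials of degree at most $d$, and $\mcM'$ the set of those of degree less than $d$. Write $\pi=\sum_{\mu\in\mcM}\pi_\mu\mu$, and put $t_0=\alpha_0=1$, so that sensor $3+j$ measures $x_1+\alpha_jx_2$.

With $N=\lceil6\Lambda\rceil$, sensor $i$ inputs a vector $(s_{i,\mu})_{\mu\in\mcM}$ over $\ZZ_N$. The {\em residuals} of an input tuple are
\begin{gather}
s_{3+j,\mu}-s_{1,\mu}-s_{2,t_j\mu},\quad j\in[0:k],\ \mu\in\mcM',\label{res1}\\
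\sum_{\mu\in\mcM}\pi_\mu s_{2,\mu}.\label{res2}
\end{gather}
The tuple is {\em consistent} if each residual is congruent to an integer of magnitude at most $\beta:=6+2\sum_\mu|\pi_\mu|$. The output is $(s_{1,1},s_{2,1})$ for a consistent tuple, and an erasure otherwise.

\subsubsection{Proof of Necessity}

Suppose $\Sigma(\alpha)$ is estimable and $\pi(\alpha)\neq0$. It will be shown that $\Lambda$ is at most a constant depending only on $\pi$. Three results from additive combinatorics are used \cite{tv}. In the first two, $P,Q,R$ are finite nonempty subsets of an abelian group.
\begin{enumerate}
\item {\em Ruzsa's triangle inequality:} $|P||Q-R|\leq|P-Q||P-R|$.
\item {\em The Pl\"unnecke--Ruzsa inequality:} if $|P+Q|\leq K|P|$, then $|uQ-vQ|\leq K^{u+v}|P|$. Here $uQ$ is the $u$-fold sumset.
\item {\em Paths of length three} \cite{ssv}: there is an absolute constant $C$ with the following property. Let $\Theta\geq2$, and let $\Omega\subseteq[1:D]^2$ have at least $D^2/\Theta$ elements. Then there are sets $\mathbf A,\mathbf B\subseteq[1:D]$ of size at least $D\Theta^{-C}$ such that, for every $(a,b)\in\mathbf A\times\mathbf B$, at least $D^2\Theta^{-C}$ pairs $(a',b')$ satisfy $(a,b'),(a',b'),(a',b)\in\Omega$.
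\end{enumerate}

Fix $\nu\geq1$, and put $\tau=\kappa\nu$ and $D=\lfloor\Lambda^\nu\rfloor$. Write $x\lesssim y$ if $x\leq C_1C_2^\nu y$, where $C_1$ is independent of $\nu$ and $C_2$ is computable from $\pi$ alone. The aim is to prove that $D\lesssim1$.

{\em Step 1: exact identities.} Take $V=0$ and $X(0)=\lambda^{-\tau}(a,b)$, with $(a,b)\in[1:D]^2$. Let sensors 1 and 2 be noiseless. For $t\leq\tau$, choose the noise of sensor $3+j$ so that it reads $\lambda^{t-\tau}(a+\lfloor\alpha_jb\rfloor)$. This noise is admissible. The channel inputs over $\nu$ uses are then functions
\[
f_{1,\mu}(a),\quad f_{2,\mu}(b),\quad f_{3+j,\mu}(a+\lfloor\alpha_jb\rfloor)\ \in\ZZ_N^\nu.
\]

Colour each $(a,b)$ by the set $\mathbf E$ of uses at which the inputs are consistent, together with the residuals at those uses. The number of possibilities per use is bounded in terms of $\pi$ alone. So some colour class $\Omega$ has $|\Omega|\gtrsim D^2$.

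From now on, restrict all the $f_{i,\mu}$ to the uses in the set $\mathbf E$ of this class. The vectors of residuals (\ref{res1})--(\ref{res2}) are then constant on $\Omega$. Let $\mathbf A,\mathbf B$ be given by result 3), so that $|\mathbf A|,|\mathbf B|\gtrsim D$.

{\em Step 2: small sumsets.} Fix $j\in[0:k]$ and $\mu\in\mcM'$. For $(a,b)\in\mathbf A\times\mathbf B$ and an associated pair $(a',b')$, put
\[
w_1=a+\lfloor\alpha_jb'\rfloor,\ \ w_2=a'+\lfloor\alpha_jb'\rfloor,\ \ w_3=a'+\lfloor\alpha_jb\rfloor.
\]
The triple $(w_1,w_2,w_3)$ determines the point
\begin{equation}
\big(a+\lfloor\alpha_jb\rfloor,\ f_{1,\mu}(a)+f_{2,t_j\mu}(b)\big).
\label{point}
\end{equation}
Indeed, its first entry is $w_1-w_2+w_3$. By (\ref{res1}), its second differs by a constant from
\[
f_{3+j,\mu}(w_1)-f_{3+j,\mu}(w_2)+f_{3+j,\mu}(w_3).
\]
For fixed $(a,b)$, a triple determines $a'$ and leaves at most $1+1/|\alpha_j|$ choices for $b'$. Each point (\ref{point}) thus arises from $\gtrsim D^2$ triples. There are $\lesssim D^3$ triples in all, so there are $\lesssim D$ such points.

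For a finite set $P\subset\RR\times\ZZ_N^{\mathbf E}$, let $\#P$ be its size after the first entries are rounded down. Multiplying the first entries by a fixed nonzero number changes $\#P$ by a bounded factor. The same is true of rounding before, rather than after, a fixed number of additions and subtractions. Results 1) and 2) therefore hold for $\#$, up to factors independent of $\nu$. Define
\begin{align*}
\Gamma'_\mu&:=\{(\mu(\alpha)a,\,f_{1,\mu}(a)):a\in\mathbf A\},\\
\Gamma_\mu&:=\{(\mu(\alpha)b,\,f_{2,\mu}(b)):b\in\mathbf B\}.
\end{align*}
As $\mu(\alpha)\neq0$, these sets have $\#\gtrsim D$. Scaling the first entry of (\ref{point}) by $\mu(\alpha)$ gives
\begin{equation}
\#(\Gamma'_\mu+\Gamma_{t_j\mu})\lesssim D,\quad j\in[0:k],\ \mu\in\mcM'.
\label{small}
\end{equation}

{\em Step 3: evaluating the polynomial.} Apply result 1) with $P=-\Gamma'_\mu$, using (\ref{small}) for $0$ and for $j$. This gives $\#(\Gamma_{t_j\mu}-\Gamma_\mu)\lesssim D$. At most $d$ further applications give $\#(\Gamma_\mu-\Gamma_1)\lesssim D$ for each $\mu\in\mcM$.

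Hence $\Gamma:=\bigcup_\mu\Gamma_\mu$ satisfies $\#(\Gamma-\Gamma_1)\lesssim D$. Let $u-1$ be the sum of the positive coefficients of $\pi$, and $-v$ the sum of the negative ones. Result 2), with $P=-\Gamma_1$, yields
\begin{equation}
\#(u\Gamma-v\Gamma)\lesssim D.
\label{plun}
\end{equation}

Every $b\in\mathbf B$ occurs in some pair of $\Omega$. So by (\ref{res2}), $\sum_\mu\pi_\mu f_{2,\mu}(b)$ equals a constant $\gamma$ on $\mathbf B$. The set in (\ref{plun}) therefore contains all the points
\[
\big(\pi(\alpha)b+\tilde b,\ \gamma+f_{2,1}(\tilde b)\big),\quad b,\tilde b\in\mathbf B.
\]
Since $\pi(\alpha)\neq0$, each value of $f_{2,1}(\tilde b)$ contributes $\gtrsim D$ distinct rounded points. Comparison with (\ref{plun}) shows that
\begin{equation}
|f_{2,1}(\mathbf B)|\lesssim1.
\label{few}
\end{equation}

{\em Step 4: indistinguishable states.} By result 3), each $b\in\mathbf B$ has $\gtrsim D$ partners $a'$ with $(a',b)\in\Omega$. By averaging, some $a'$ has $\gtrsim D$ partners in $\mathbf B$. By (\ref{few}), $\gtrsim D$ of these share one value of $f_{2,1}$. The corresponding initial states all produce the same outputs over the $\nu$ uses.

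Their states at time $\tau$ are the integer points $(a',b)$. As the estimation error is bounded, their number is bounded independently of $\nu$. Thus $D\lesssim1$, that is, $\lfloor\Lambda^\nu\rfloor\leq C_1C_2^\nu$ for all $\nu$. It follows that $\Lambda\leq C_2=:K_\pi$.

\subsubsection{Proof of Sufficiency}

Suppose $\pi(\alpha)=0$. Choose $\rho$ as in Lemma \ref{modlem}, and at least $\max_{\mu\in\mcM}|\mu(\alpha)|$. Let sensor $i$ send
\[
s_{i,\mu}=\lfloor\mu(\alpha)Y_i/\rho\rfloor\bmod N.
\]
Before reduction modulo $N$, this is within 2 of the real number $\mu(\alpha)G_iX/\rho$. These real numbers make (\ref{res1}) vanish identically, and make (\ref{res2}) equal to $\pi(\alpha)x_2/\rho=0$. The inputs are therefore always consistent, and Lemma \ref{modlem} applies. $\Box$

\begin{cor}
Let $\lambda=2$. No algorithm can decide, given $k$, a finite multiple-access channel and its period, whether $\Sigma(\alpha)$ is estimable for some vector $\alpha$ of nonzero integers.
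\end{cor}

{\em Proof:} An integer polynomial $q$ has an integer root exactly when $\pi(t,t'):=q(t-t')$ has a root in nonzero integers. The period and channel of Theorem \ref{algthm} can be computed from $\pi$. Such an algorithm would thus decide whether $q$ has an integer root, which is impossible \cite{mat}. $\Box$

\subsection{Cooperation over Separate Channels}

Suppose now that each sensor has its own point-to-point uncertain channel, without feedback. That is, $\mathbf T$ is a Cartesian product. A scheme that first turns each channel into an errorless link needs the zero-error capacities to total at least $H$.

Haemers \cite{haemers} and Alon \cite{alon} showed that two channels can carry more than the sum of their zero-error capacities when a single message drives both. The next result obtains such a gain although no two sensors observe a common mode. Its channels use the two-prime polynomial method of \cite{fw,alon}, and the parallelogram law takes the place of the common message.

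\begin{thm}[Cooperation without Common Modes]
\label{supthm}
Let four sensors measure $x_1$, $x_2$, $x_1+x_2$ and $x_1-x_2$. For every $\eps>0$ and all sufficiently large $\lambda^\kappa$, there are four separate finite channels of period $\kappa$ over which the plant is estimable, although their zero-error capacities total less than $\eps H$ bits per plant sample.
\end{thm}

{\em Proof:} Fix an integer $B\equiv9\pmod{64}$ with $14/\log B<\eps$. Let $k=\lceil\log(6\Lambda)/\log B\rceil$. By Bertrand's postulate, there are distinct primes $p_1,p_2>2B\sqrt k$ of size $O(\sqrt k)$.

For a prime $p$, define a channel with inputs $u\in[0:B-1]^k$. Call $u$ and $u'$ {\em confusable} if
\[
u\equiv u'\pmod{64}\quad\mbox{and}\quad p\mbox{ divides }\|u-u'\|_2^2.
\]
On input $u$, the output is any set $\{u,u'\}$ with $u'$ confusable with $u$. Two inputs then share a possible output exactly when they are confusable. Sensors 1 and 2 use the channel for $p_1$, and sensors 3 and 4 the channel for $p_2$.

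The capacities are bounded first. Over the field with $p$ elements, consider the matrix with entries
\[
1[u\equiv u'\bmod 64]\cdot\big(1-\|u-u'\|_2^{2(p-1)}\big).
\]
An entry is 1 for a confusable pair and 0 otherwise. A zero-error code of length $\nu$ gives an identity submatrix of its $\nu$th Kronecker power. The capacity per use is therefore at most the logarithm of its rank \cite{haemers}.

The first factor has rank at most $64^k$. For fixed $u'$, the second is a polynomial of degree at most $p-1$ in the $k$ entries of $u$ and in $\|u\|_2^2$. Its rank is thus at most $\binom{k+p}{p-1}\leq(k+p)^p$. Rank is submultiplicative under entrywise products, so each capacity is at most $6k+p\log(k+p)\leq7k$ bits per use when $k$ is large. As $\kappa H=2\log\Lambda$, the ratio of the total to $H$ is at most $14k/\log\Lambda$. This tends to $14/\log B<\eps$.

It remains to prove estimability. With $\rho$ as in Lemma \ref{modlem}, let sensor $i$ send the digit vector
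\[
u_i=\big(\lfloor Y_i/(\rho B^j)\rfloor\bmod B\big)_{j=0}^{k-1}.
\]
Since $|Y_3-Y_1-Y_2|\leq3\leq\rho$, each entry of $u_3-u_1-u_2$ is within 2 of a multiple of $B$. The same holds for $u_4-u_1+u_2$.

Suppose two realizations give the same four outputs at some use, and let $d_i$ be the differences of their inputs. Each entry of $d_3-d_1-d_2$ has the form $e+Bw$, with integers $|e|\leq4$ and $|w|\leq3$. It is also divisible by 64, and hence so is $e+9w$. As $|e+9w|\leq31$, this forces $e=w=0$. Thus $d_3=d_1+d_2$, and likewise $d_4=d_1-d_2$. Consequently
\[
2\|d_1\|_2^2+2\|d_2\|_2^2=\|d_3\|_2^2+\|d_4\|_2^2.
\]
The left side is divisible by $p_1$, and the right side by $p_2$. Their common value is less than $4kB^2<p_1p_2$, so it is zero. The outputs therefore determine $u_1$ and $u_2$, and Lemma \ref{modlem} applies with $N=B^k$. $\Box$

\subsection{Discussion}

Theorems \ref{septhm} and \ref{supthm} together answer the second question of the introduction. Sensors that share a mode can cooperate at the full shared-message rate without any maximin information. Sensors that share no mode may still cooperate, because confusability concerns the {\em difference} between two realizations, and these differences inherit the linear relations among the measurements. Theorem \ref{algthm} shows that the coefficients of those relations can matter, and not only their number.

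\section{Conclusion}

For jointly observable plants with strictly unstable modes and bounded noise, this paper has identified when estimation over all stationary memoryless networks reduces to the zero-error transmission of independent messages. The reduction exists precisely when the sensor lattice is distributive, and the message rates are then given by the entropy vector. Outside this class, and with enough growth per channel use, estimability can depend on algebraic relations that no entropy of the lattice records. The sum of the zero-error capacities of separate channels can also cease to be a limit.

The channel in Theorem \ref{algthm} couples the inputs of different sensors. Whether a similar dependence on the gains occurs over separate point-to-point channels is not settled here. Theorem \ref{supthm} uses an identity special to its four measurements, but no matching impossibility result has been proved for other gains.

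\appendices

\section{Proof of Lemma \ref{latlem} (Adapted Coordinates)}
\label{latpf}

Downward induction on $|J|$ gives $U_J=\sum_{J'\supseteq J}E_{J'}$. List the groups as $J_1,J_2,\ldots$ by decreasing size, and put
\[
F_k:=\sum_{j\leq k}U_{J_j}=\sum_{j\leq k}E_{J_j}.
\]
These subspaces are invariant, and by A2 the last is $\RR^{1\times n}$. For $J=J_k$, one has $U_J\cap F_{k-1}\supseteq U_J^+$. Thus by (\ref{modular}),
\[
H(F_k)-H(F_{k-1})=H(U_J)-H(U_J\cap F_{k-1})\leq h_J.
\]
Equality holds exactly when $U_J\cap F_{k-1}=U_J^+$, or equivalently $E_J\cap F_{k-1}=\{0\}$. Summing over $k$ shows that (b) and (c) are equivalent.

If (a) holds, then $U_J\cap F_{k-1}=\sum_{j<k}U_{J\cup J_j}$. No earlier group is contained in $J$, so this sum lies in $U_J^+$, and (b) follows. If (b) holds, then every member of $\mcL$ is a sum of some of the $E_J$. Sums and intersections then correspond to unions and intersections of index sets, which gives (a).

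Finally, $E_JA\subseteq U_J=E_J\oplus U_J^+$ gives (\ref{tri}). The matrix $A_J$ represents the action of $A$ on $U_J/U_J^+$, so $\log|\det A_J|=h_J$.

\section{Proof of Lemma \ref{lablem} (Tolerant Labelling)}
\label{labpf}

Choose all the values $c_\ell(b)$ independently and uniformly. Take a pair $\{b,b'\}$ with $b-b'\notin\{0,\pm1\}$. The points $b,b+1,b',b'+1$ are distinct. The two sets in the lemma thus intersect with probability at most $4/M$, independently for each $\ell$. So the event that this pair violates the conclusion has probability at most
\[
2^L(4/M)^{L-e}\leq8^LM^{e-L}=:q.
\]

Each point of $\ZZ_P$ is involved in at most $2P$ of these events. Each event is therefore mutually independent of all but at most $8P$ others. By the local lemma \cite{el}, events of probability at most $q$ and dependency degree at most $d$ can all be avoided if $4qd\leq1$. With $d=8P$, this is the hypothesis of the lemma.

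\section{Proof of Lemma \ref{agrlem}}
\label{agrpf}

Probability is used here only as a counting device, and $\Ent$ denotes Shannon entropy. Let $X(0)$ be uniform on the unit ball, let $V=0$, and put $\tau=\kappa\nu$. All $O(1)$ terms are bounded as $\nu\to\infty$.

For an invariant subspace $U$, let the rows of $B_U$ form a basis of $U$, so that $B_UA=A_UB_U$ for a square matrix $A_U$. For a fixed $\delta>0$, define
\[
\Xi_U:=\lfloor B_UX(\tau)/\delta\rfloor,
\]
with $\Xi_{\{0\}}$ constant. The vector $B_UX(\tau)=A_U^\tau B_UX(0)$ has density at most a constant times $2^{-\tau H(U)}$. As $A_U^{-\tau}$ is bounded, the grid cells meeting its support lie in the image under $A_U^\tau$ of a fixed ball. Their number is thus at most a constant times $2^{\tau H(U)}$. Hence
\begin{equation}
\Ent[\Xi_U]=\tau H(U)+O(1).
\label{entU}
\end{equation}

If $U\subseteq U'+U''$, then $\Xi_{U'}$ and $\Xi_{U''}$ leave boundedly many values for $\Xi_U$. Together with (\ref{entU}) and (\ref{modular}), this shows that the conditional mutual information $I[\Xi_U;\Xi_{U'}|\Xi_{U\cap U'}]$ is $O(1)$.

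Any finite-valued random variables satisfy the standard inequality (cf.\ \cite{hammer})
\[
\Ent[Q|C]\leq\Ent[Q|C,C']+\Ent[Q|C,C'']+I[C';C''|C].
\]
It follows from $I[Q;C'|C]\leq I[Q,C'';C'|C]$ and the chain rule. Consequently,
\begin{equation}
\Ent[Q|\Xi_{U\cap U'}]\leq\Ent[Q|\Xi_U]+\Ent[Q|\Xi_{U'}]+O(1).
\label{meet}
\end{equation}

Write $G_i=C_iB_{U_i}$. For $t\leq\tau$, the noiseless measurement of sensor $i$ is $C_iA_{U_i}^{t-\tau}B_{U_i}X(\tau)$. By A1, the matrices $A_{U_i}^{t-\tau}$ are uniformly bounded. So if $\delta$ is small enough, replacing $B_{U_i}X(\tau)$ by $\delta\Xi_{U_i}$ amounts to an admissible measurement noise. With this noise, the inputs of sensor $i$ over the first $\nu$ uses are functions of $\Xi_{U_i}$.

Let $Q_J$ be the sequence of outputs for group $J$ over these uses. For $i\in J$, it is determined by $\Xi_{U_i}$ and the positions of its erasures. Thus $\Ent[Q_J|\Xi_{U_i}]\leq\nu$. Repeated use of (\ref{meet}) gives
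\[
\Ent[Q_J|\Xi_F]\leq m\nu+O(1)\quad\mbox{if }U_J\subseteq F.
\]
For the other groups, $\Ent[Q_J]\leq\nu(\log N_J+1)$.

As the estimation error is bounded, the outputs $(Q_J)$ leave boundedly many values for $\Xi_{\RR^{1\times n}}$. Therefore
\begin{align*}
\tau H&\leq\Ent[\Xi_F]+\sum_J\Ent[Q_J|\Xi_F]+O(1)\\
&\leq\tau H(F)+\nu\sum_{J:U_J\not\subseteq F}\log N_J+m2^m\nu+O(1).
\end{align*}
Dividing by $\nu$ and letting $\nu\to\infty$ completes the proof.

\end{document}
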